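# A Multilevel Algorithm for Constant-Factor Approximation of the Fiedler Vector in $m(\log\log m)^{O(1)}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a randomized multilevel algorithm for the Fiedler vector of any connected graph with $m$ edges and polynomially bounded weights. In expected time $m(\log\log m)^{O(1)}$, and with probability $1-o(1)$, it finds a vector orthogonal to the constants whose Rayleigh quotient is within an absolute constant factor of the algebraic connectivity. The same bound holds for the normalized Laplacian and for finding a Cheeger cut. Inverse iteration from a random vector needs order $\log m$ Laplacian solves for such a guarantee. We need $O((\log\log m)^3)$ solves of constant accuracy, because an initial guess is first computed on a hierarchy of vertex sets by random walks. The solver must act linearly on its right-hand side, as that of Jambulapati and Sidford does. The approximation constant is very large, and the result is asymptotic.

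## 1. Introduction

Multilevel methods for the Fiedler vector go back to Barnard and Simon [1], and are closely tied to the heavy edge coarsening schemes used in graph partitioning [10]. Urschel, Hu, Xu and Zikatanov [20] proposed a cascadic method in the sense of [3]. It coarsens the graph, solves a coarse problem, and refines the result by a few steps of power iteration. They observed that very few steps are needed on the finest level, and proved uniform convergence for a geometric version applied to elliptic problems. They left general graphs open, identifying the quality of the initial guess as one of the main obstacles.

The best bounds for general graphs have not used a coarse initial guess. Spielman and Teng [18] apply inverse iteration to a random vector. Such a vector has squared correlation about $1/n$ with the Fiedler vector of an $n$-vertex graph, so order $\log n$ solves are needed even for a constant-factor approximation. With the solver of Jambulapati and Sidford [8], this costs $m\log n\,(\log\log n)^{O(1)}$. Koutis, Levin and Peng [12] obtain linear time when $m\ge n\log^{C}n$, by sparsification, which does not help on sparse graphs. For general symmetric matrices accessed only through products, the logarithm cannot be avoided [17].

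In this paper, we show that for graph Laplacians it can be avoided. For every connected graph with polynomially bounded weights, we approximate the Fiedler vector to a constant factor in Rayleigh quotient, in expected time $m(\log\log m)^{O(1)}$ (Theorem 3.6). To our knowledge, no $o(m\log n)$ bound was known for general sparse graphs. We keep the three phases of [20], but our coarse solver and smoother are different, and we make no claim about the algorithm of [20] itself.

There are two main ingredients. The first is a structural result. After adding auxiliary vertices that change the energy by at most a factor of two, the graph has nested vertex sets of size about $m/2^j$ such that a random walk can be advanced to the $j$th set in time about $2^j$, up to logarithmic factors. The second is a coarse solver that runs walks from only a small fraction of each set, and never assembles a coarse matrix.

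Several tools come from earlier work. Estimating inner products of walk distributions by collisions is due to Goldreich and Ron [6], and was applied to Gram matrices of sampled vertices in [5]. The cost of those methods grows polynomially with the walk length. Shortcutting walks by Laplacian solves is due to Kelner and Mądry [11], and was developed by Schild [16]. We analyze our shortcuts as a subspace correction method [21]. Auxiliary star centers appear in Steiner preconditioners [13], and our entropy estimate is a resolvent version of an argument in [2].

Section 2 describes the method, constructs the hierarchy and analyzes the smoother. Section 3 analyzes the coarse solver and proves the main theorem. Section 4 contains concluding remarks.

## 2. Multilevel Method for Computing the Fiedler Vector

Let $G=(V,E,w)$ be a connected graph with Laplacian $L$ and energy $\mathcal E_G(x)=x^TLx$. Let $\mu$ be a vector of vertex masses, normalized to have sum one. We write $M=\operatorname{diag}(\mu)$ and $\operatorname{Var}(x)=x^TMx-(\mu^Tx)^2$.

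**Definition 2.1.** Let $\lambda_2$ be the minimum of $\mathcal E_G(x)/\operatorname{Var}(x)$ over $x$ with $\operatorname{Var}(x)>0$. A nonzero vector $x$ with $\mu^Tx=0$ is a *$C$-approximate Fiedler vector* if $\mathcal E_G(x)\le C\lambda_2\operatorname{Var}(x)$.

Up to scaling, uniform masses give the algebraic connectivity, and masses proportional to the weighted degrees give the normalized Laplacian. We assume that the weights, and the masses before normalization, lie in $[1,m^c]$ for a fixed $c$. Implied constants and polylogarithmic factors may depend on $c$, and $m$ is assumed large. Real arithmetic, rounding and the generation of standard random variables have unit cost.

We first reduce the degrees. Replace each vertex by a path with one vertex for each incident edge, give the path edges weight $m^2\max w$, and put the mass on the first vertex of the path. This does not increase $\lambda_2$. Restricting a vector to the first vertices preserves its variance and, by the Cauchy–Schwarz inequality, increases its energy by at most a factor of three. From now on, $G$ has $n=2m$ vertices and maximum degree three.

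The *volume* of a vertex set is the sum of its unweighted degrees. "With high probability" means with failure probability $n^{-C}$, for a constant $C$ as large as we need. We use the following known results, all for polynomially bounded weights.

**(S)** Let $K$ be a Laplacian plus a nonnegative diagonal, positive definite and with $O(n)$ nonzeros. In expected time $O(\mathsf S(n)\log(1/\delta))$, where $\mathsf S(n)=n(\log\log n)^{O(1)}$, one can draw and apply a random map $Z$ such that
$$\mathbb E\|Zb-K^{-1}b\|_K^2\le\delta^2\,b^TK^{-1}b\qquad\text{for every }b.$$
This is [8, Theorem 1.6], after adding a ground vertex.

We also use a property that comes from the algorithm of [8] rather than from the statement of that theorem. The algorithm consists of elimination, Richardson and accelerated gradient steps, whose coefficients and random choices do not depend on $b$. Thus $Z$ is a sequence of additions and scalar multiplications chosen independently of $b$. Running this sequence backwards applies $Z^T$ at the same cost [4, Chapter 13].

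**(L)** A system of this kind with $k$ nonzeros can be solved to accuracy $n^{-C}$, with high probability, in time $k\operatorname{polylog}n$ [18].

**(K)** A graph with $k$ vertices and $O(n)$ edges can be replaced, in time $O(n)+k\operatorname{polylog}n$ and with failure probability inverse polynomial in $k$, by one with $k\operatorname{polylog}n$ edges whose energy agrees to within a factor of two [12].

The method has three steps.

**Step 1 (setup).** Construct an extension $G^+$ of $G$ and nested vertex sets $D_0\supseteq D_1\supseteq\dots\supseteq D_J$.

**Step 2 (coarse solve).** For a trial value $\lambda$, run random walks from samples of these sets to find an initial guess.

**Step 3 (refinement).** Apply $O(\log\log n)$ steps of inverse iteration to the guess, and check the Rayleigh quotient.

Steps 2 and 3 are repeated in a binary search over $\lambda$.

### 2.1. Heavy Edge Coarsening

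We begin with a crude coarsening. Its purpose is to make the graph so small that polylogarithmic overheads can be afforded.

Fix an integer $\kappa\ge1$, and break ties between weights in a fixed way. Compute a maximum spanning tree of $G$, which takes linear expected time [9]. Working up from the leaves, choose a nonempty set $U$ of at most $n/\kappa+1$ *roots* whose removal leaves tree components with at most $\kappa$ vertices.

Now identify the roots and compute a maximum spanning tree again. Equivalently, repeatedly merge each rootless aggregate along its heaviest outgoing edge. The result is a subforest of the first tree. Each of its components, called an *aggregate*, contains one root and at most $3\kappa+1$ vertices.

For a vector $x$, let $\hat x$ be constant on aggregates and equal to $x$ on the roots. For each aggregate $A$, put $y_A=(x-\hat x)\mathbf 1_A$.

**Lemma 2.2.** Both $\sum_A\mathcal E_G(y_A)$ and $\mathcal E_G(\hat x)$ are at most $54\kappa^2\mathcal E_G(x)$.

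*Proof.* Let $\mathcal E_A(x)$ be the energy of the edges inside $A$, and let an edge $e$ leave $A$ at $u$. By the cycle property of maximum spanning trees, every edge on the path from $u$ to its root is at least as heavy as $e$. This path has at most $\kappa$ edges, so $w_ey_A(u)^2\le\kappa\mathcal E_A(x)$. At most $12\kappa$ edges leave $A$, and hence $\mathcal E_G(y_A)\le13\kappa^2\mathcal E_A(x)$.

Each edge meets at most two members of a family of disjoint sets. Therefore, for vectors $y_i$ with disjoint supports,
$$\mathcal E\Big(\sum_i y_i\Big)\le2\sum_i\mathcal E(y_i).\tag{2.1}$$
Applying this to $\hat x=x-\sum_Ay_A$ completes the proof. ∎

Contracting the aggregates gives the Galerkin graph on $U$, whose energy is $\mathcal E_G(\hat x)$. Let $H_0$ be its sparsifier from (K).

### 2.2. Diffusion Coarsening

The next lemma produces a small number of *cells*, on which vectors of low energy are nearly constant. It also produces small overlapping *clusters*, on which vectors can be localized. The point is that one weight $\sigma$ governs both properties.

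**Lemma 2.3.** Let $H$ be a connected graph with $k\le n^2$ edges and polynomially bounded weights, and let $1\le\nu\le k+1$ be an integer. In time $k\operatorname{polylog}n$ we can compute a set $\Theta$ of at most $\nu$ vertices, a partition into cells, a weight $\sigma$ between zero and the weighted degree, and $r=O(\log n)$ partitions into clusters. With high probability, the following hold for some $P_1=\operatorname{polylog}n$.

1. There are at most $P_1\nu$ cells. For every $x$ there is a vector $\xi$, constant on cells and with values in $[\min x,\max x]$, such that $\sum_u\sigma_u(x_u-\xi_u)^2\le P_1\mathcal E_H(x)$.
2. Each cluster has volume at most $P_1k/\nu$ or is a single vertex of $\Theta$.
3. There are functions $\chi_\Omega\ge0$, supported on the clusters $\Omega$ and summing to one, such that for every $x$,
$$\sum_\Omega\mathcal E_H(\chi_\Omega x)\le P_1\Big(\mathcal E_H(x)+\sum_u\sigma_ux_u^2\Big).$$

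*Proof.* In this proof, $L$ and $w$ refer to $H$, and $\Lambda_0=\log|V(H)|$.

*Distances.* Let $\tau_i=2^i\tau_0$ and $Q_i=(I+\tau_iL)^{-1}$. These matrices are symmetric and stochastic. Let $d_i(u,v)$ be the total variation distance between rows $u$ and $v$ of $Q_i$. Since $Q_{i+1}=Q_i(I+Q_{i+1})/2$, these distances are nonincreasing in $i$. Choose $\tau_0$ so that $Q_0(u,u)\ge0.9$ for all $u$. After $O(\log n)$ values of $i$, all distances are below $n^{-C}$, and we stop there.

If $\zeta$ has independent standard Cauchy entries, then $(Q_i\zeta)_u-(Q_i\zeta)_v$ is $2d_i(u,v)$ times a standard Cauchy variable [7]. Taking medians of absolute values over $O(\log n)$ solves from (L), we obtain positive edge lengths $\ell_i$ with
$$d_i\le\ell_i\le\min(1,\,2d_i+n^{-C}).$$
By taking running minima, we may assume that they are nonincreasing in $i$. Put $\ell_{-1}=1$, and let $\operatorname{dist}_i$ be the path metric of $\ell_i$.

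Form $\Theta$ from $\nu$ independent vertices, each drawn with probability proportional to its unweighted degree. Let $i(u)$ be the first $i\ge0$ with $\operatorname{dist}_i(u,\Theta)\le1/4$. As $d_0\ge0.8$ for distinct vertices, $i(u)=0$ exactly when $u\in\Theta$. The cell of $u$ is labelled by $i(u)$ and a nearest vertex of $\Theta$ in $\operatorname{dist}_{i(u)}$. There are $O(\nu\log n)$ cells. Define
$$\sigma_u=\sum_vw_{uv}\,\ell_{i(u)-1}(uv)^2,\qquad \Gamma_i(u)=\sum_vw_{uv}\,d_i(u,v)^2.$$

*An entropy bound.* The rows of $Q_i$ satisfy
$$\Big(1+\tau_i\sum_vw_{uv}\Big)Q_i(u,\cdot)=e_u^T+\tau_i\sum_vw_{uv}Q_i(v,\cdot).$$
The entropy of a mixture equals the mean entropy of its components plus their mean relative entropy with respect to the mixture. Let $\operatorname{Ent}(u)\in[0,\Lambda_0]$ be the entropy of row $u$. Pinsker's inequality then gives $(I+\tau_iL)\operatorname{Ent}\ge2\tau_i\Gamma_i$ entrywise. Multiplying by $Q_{i+1}$ yields
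$$Q_{i+1}(\tau_{i+1}\Gamma_i)\le\tfrac12(I+Q_{i+1})\operatorname{Ent}\le\Lambda_0\mathbf 1.\tag{2.2}$$

*Proof of (1).* Fix $i\ge1$, and write $Q=Q_i$, $\tau=\tau_i$, $\Gamma=\Gamma_{i-1}$ and $y=Qx$. Put
$$\Delta_i(u)=\sum_vQ(u,v)(x_u-x_v)^2=(x_u-y_u)^2+\big(Q(x^2)-y^2\big)(u).$$
With $|\nabla y|^2(u)=\sum_vw_{uv}(y_u-y_v)^2$, the identity $\tau Ly=x-y$ gives
$$(I+\tau L)\big(Q(x^2)-y^2\big)=(x-y)^2+\tau|\nabla y|^2.$$
By (2.2), the nonnegative matrix $Q\operatorname{diag}(\tau\Gamma)$ has spectral radius at most $\Lambda_0$. Hence $\operatorname{diag}(\tau\Gamma)\preceq\Lambda_0(I+\tau L)$. Using this for the first term of $\Delta_i$, and (2.2) with the symmetry of $Q$ for the second, we get
$$\sum_u\Gamma(u)\Delta_i(u)\le\frac{\Lambda_0}{\tau}\Big(\|x-y\|_{I+\tau L}^2+\|x-y\|_2^2+2\tau\mathcal E_H(y)\Big).$$
On an eigenvector of $\tau L$ with eigenvalue $z$, the expression in parentheses has the multiplier $z(z^2+2z+2)/(1+z)^2\le2z$. Therefore
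$$\sum_u\Gamma_{i-1}(u)\Delta_i(u)\le2\Lambda_0\mathcal E_H(x).\tag{2.3}$$

On the cell labelled $(i,v)$ with $i\ge1$, let $\xi$ be a median of $x$ under $Q_i(v,\cdot)$. For $u$ in this cell we have $d_i(u,v)\le1/4$. So $Q_i(u,\cdot)$ gives mass at least $1/4$ to each of $\{x\le\xi\}$ and $\{x\ge\xi\}$, and $(x_u-\xi_u)^2\le4\Delta_i(u)$. Cells with $i=0$ are singletons, and there we take $\xi=x$.

For $u\notin\Theta$, we have $\sigma_u\le8\Gamma_{i(u)-1}(u)+2n^{-2C}\sum_vw_{uv}$. For large $C$, the last term contributes at most $\mathcal E_H(x)$ to the sum in (1). Summing (2.3) over $i$ proves (1).

*Proof of (2).* Give the edge $uv$ the length
$$\ell(uv)=\ell_{\min(i(u),i(v))-1}(uv).$$
We use the exponential shift decomposition of [15] for this metric. Each vertex $v$ draws an exponential shift of mean $\beta=1/(C\log n)$. Each vertex $u$ joins the $v$ that maximizes the shift of $v$ minus $\operatorname{dist}(u,v)$. This is one shortest path computation.

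With high probability all shifts are at most $1/8$. Then any two vertices of a cluster are joined within it by a path of length at most $1/4$. By memorylessness, the best value for $u$ exceeds the second best by more than $2\beta/3$ with probability at least $e^{-2/3}>1/2$. In that case the ball of radius $\beta/3$ about $u$ lies in its cluster. Take $r=O(\log n)$ independent partitions, so that with high probability every vertex has this property at least once.

In a given cluster, let $u$ maximize $i(u)$. If $i(u)=0$, all edges of the cluster have length one, so it is a single vertex of $\Theta$. Otherwise $\ell\ge\ell_{i(u)-1}$ on its edges. The cluster then lies in the $\operatorname{dist}_{i(u)-1}$-ball of radius $1/4$ about $u$, and this ball misses $\Theta$. The balls were fixed before $\Theta$ was drawn. With high probability, each one that misses $\Theta$ has volume $O(k\log n/\nu)$.

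*Proof of (3).* Let $\psi_\Omega(u)=\min(1,\,3\operatorname{dist}(u,\Omega^c)/\beta)$, so that $\sum_\Omega\psi_\Omega\ge1$. Put $\chi_\Omega=\psi_\Omega/\sum_{\Omega'}\psi_{\Omega'}$. At most $2r$ clusters meet an edge $uv$, and so
$$\sum_\Omega|\chi_\Omega(u)-\chi_\Omega(v)|\le12r\,\ell(uv)/\beta.$$
Name the endpoints so that $i(u)\le i(v)$. Then
$$\sum_\Omega\big(\chi_\Omega(u)x_u-\chi_\Omega(v)x_v\big)^2\le2(x_u-x_v)^2+2(12r/\beta)^2\,\ell_{i(u)-1}(uv)^2x_u^2.$$
Multiply by $w_{uv}$ and sum over the edges. ∎

### 2.3. The Hierarchy

We now attach a new vertex to each cell. By property (1), this barely changes the energy. When the new vertices are held at zero, they supply the term $\sum_u\sigma_ux_u^2$ needed in property (3).

**Proposition 2.4.** In expected time $O(n)$ we can construct a graph $G^+\supseteq G$ with $O(n)$ edges and polynomially bounded weights, and nonempty sets $V(G^+)=D_0\supseteq\dots\supseteq D_J$, where $J=\lceil\log_2n\rceil$. Except with probability $n^{-\Omega(1)}$, the following hold for some $P=\operatorname{polylog}n$.

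1. Every $x$ on $G$ has an extension to $G^+$ of energy at most $2\mathcal E_G(x)$.
2. $|D_j|\le Pn/2^j$.
3. For each $j\ge1$ there are at most $P$ families of *blocks*. The blocks in a family are disjoint, avoid $D_j$ and have volume at most $2^jP$. Every $x$ vanishing on $D_j$ can be written as $\sum_\Omega x_\Omega$, with $x_\Omega$ supported on the block $\Omega$ and
$$\sum_\Omega\mathcal E_{G^+}(x_\Omega)\le P\,\mathcal E_{G^+}(x).$$

The block of a given family containing a given vertex can be listed in time $2^j\operatorname{polylog}n$.

*Proof.* Let $\epsilon=1/(500\kappa^2P_1J)$. For $j=1,\dots,J$, apply Lemma 2.3 to $H_{j-1}$ with $\nu=\lceil|U|/2^j\rceil$, obtaining $\Theta_j$ and $\sigma^j$. Form $H_j$ by adding a *center* for each cell, joined to each member $u$ of the cell with weight $\epsilon\sigma^j_u+n^{-3}$. Let $G^+$ be $G$ with all these stars attached to the roots and to earlier centers. For $j\ge1$, let $D_j$ consist of the sets $\Theta_i$ and the centers of round $i$, for all $i\ge j$. This gives (2).

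The total weight grows by a factor $1+O(\epsilon)$ per round, so the weights stay polynomially bounded. All the $H_j$ have $|U|\operatorname{polylog}n$ edges. The rounds take total time $|U|\operatorname{polylog}n$, with an exponent independent of $\kappa$. Choosing $\kappa=\operatorname{polylog}n$ large enough makes both quantities $O(n)$.

For (1), give each center, in order, the value of $\xi$ on its cell. All values stay in $[\min x,\max x]$, and $(\max x-\min x)^2\le n\mathcal E_G(x)$. Hence
$$\mathcal E_{H_j}(x)\le(1+\epsilon P_1)\mathcal E_{H_{j-1}}(x)+O(1/n)\,\mathcal E_G(x).$$
By Lemma 2.2, $\mathcal E_{H_0}(x)\le108\kappa^2\mathcal E_G(x)$. The choice of $\epsilon$ now shows that the total energy of the stars is at most $\mathcal E_G(x)$.

For (3), one family consists of the aggregates with their roots removed. The other families come from the clusters of round $j$, by replacing each root with its aggregate and deleting $D_j$. The volume bound follows from Lemma 2.3(2), since each later round adds one edge at each vertex.

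A vector $z$ on $H_{j-1}$ lifts to $G^+$ by making it constant on aggregates and zero on the centers of rounds $i\ge j$. The lift has energy at most $2\mathcal E_{H_{j-1}}(z)+\sum_u\gamma_uz_u^2$, where $\gamma_u\ge\epsilon\sigma^j_u$ is the total weight from $u$ to those centers.

Let $x$ vanish on $D_j$, and let $x'$ be its restriction to $H_{j-1}$. Then $x$ is the sum of the vectors $y_A$ and the lifts of the vectors $\chi_\Omega x'$. Moreover,
$$\mathcal E_{H_{j-1}}(x')\le108\kappa^2\mathcal E_{G^+}(x),\qquad\sum_u\gamma_ux_u^2\le\mathcal E_{G^+}(x).$$
Lemmas 2.2 and 2.3(3), with $\sum_\Omega\chi_\Omega^2\le1$, give the required bound. ∎

From now on we fix $G^+$, and $L$, $\mathcal E$ and $\lambda_2$ refer to it. The centers have mass zero. By Proposition 2.4(1), $\lambda_2$ has increased by at most a factor of two. Restriction to $G$ preserves the variance and does not increase the energy.

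Given *killing rates* $k_v\ge0$, consider the walk that at $v$ either dies, with probability $k_v/(k_v+\sum_uw_{uv})$, or moves to a neighbor chosen in proportion to weight. Started at $u$, it dies at $v$ with probability $(L+\operatorname{diag}k)^{-1}(u,v)\,k_v$. Let $s_{\max}=n^{O(1)}$ be a sufficiently large power of two.

**Lemma 2.5.** Let $j\ge1$. Suppose that the killing rates are polynomially bounded, can each be evaluated in constant time, and are at least $s_{\max}$ on $D_j$. Then the place of death can be sampled from any starting vertex, to within $n^{-10}$ in total variation, in time $2^j\operatorname{polylog}n$.

*Proof.* A walk that reaches $D_j$ dies there at once, except with probability $n^{-20}$. Until then we repeat the following *shortcut*. With probability $1/2$, do nothing. Otherwise choose one of the $r$ families at random. If the current vertex $u$ lies in a block $\Omega$ of this family, advance the walk until it dies or leaves $\Omega$.

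To do this, solve $(L+\operatorname{diag}k)_{\Omega\Omega}\,z=e_u$. The walk dies at $v$ with probability $z_vk_v$, and leaves along $vv'$ with probability $z_vw_{vv'}$. By (L), a shortcut takes time $2^j\operatorname{polylog}n$.

It remains to bound the number of shortcuts. Killing can only reduce this number, so we may ignore it. On vectors vanishing on $D_j$, the transition operator of a shortcut is then
$$I-\frac1{2r}\sum_\Omega\Pi_\Omega,$$
where $\Pi_\Omega$ is the energy-orthogonal projection onto the vectors supported on $\Omega$. By (2.1), the projections in one family sum to at most $2I$. In the energy inner product, Proposition 2.4(3) gives
$$\langle x,x\rangle=\sum_\Omega\langle x_\Omega,\Pi_\Omega x\rangle\le\big(P\langle x,x\rangle\big)^{1/2}\Big\langle x,\sum_\Omega\Pi_\Omega x\Big\rangle^{1/2}.$$
Thus the transition operator has its spectrum in $[0,1-1/(2rP)]$.

Apply its $i$th power to the indicator of the complement of $D_j$. The energy and maximum norms agree to within a factor $n^{O(1)}$. So the probability of not reaching $D_j$ in $i$ shortcuts is at most $n^{O(1)}e^{-i/(2rP)}$, and $O(rP\log n)$ shortcuts suffice. ∎

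We enlarge $P$ so that this sampling time is at most $2^jP$. Only $O(n)$ samples will be drawn for each trial value, so we treat them as exact.

### 2.4. Refinement (Smoothing)

Let $\Lambda=C\log n$ for a large constant $C$. Choose $t=O(\log\log n)$ so that
$$W:=4^t$$
exceeds $P$ and a large multiple of $\Lambda^2$. All thresholds below are fixed powers of $W$. We have not tried to optimize the exponents.

Fix a polynomially bounded trial value $\lambda$. For a vector $q\ge0$, define
$$K_q=L+\lambda M+\operatorname{diag}q,\qquad N=\lambda(M-\mu\mu^T),\qquad T_q=NK_q^{-1},\qquad\|b\|_q^2=b^TK_q^{-1}b.$$
Since $0\preceq N\preceq K_q$, the operator $T_q$ is a self-adjoint positive contraction for $\|\cdot\|_q$. Its norm is
$$f(q)=\max_{x\ne0}\frac{x^TNx}{x^TK_qx}.$$
In particular, $f(0)=\lambda/(\lambda+\lambda_2)$.

**Definition 2.6.** A pair $(q,b)$ with $b\neq0$ is a *warm start* if $\|T_q^tb\|_q\ge W^{-1200}\|b\|_q$.

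The smoother is $\mathcal Z=Z_tNZ_{t-1}N\cdots NZ_0$, where the $Z_i$ are independent solvers for $K_q$ from (S), with $\delta=W^{-2000}$. Applying $\mathcal Z$ or $\mathcal Z^T$ takes expected time $O(\mathsf S(n)t^2)$.

**Lemma 2.7.** For each fixed $b$, with probability at least $1-W^{-1000}$,
$$\|\mathcal Zb-K_q^{-1}T_q^tb\|_{K_q}\le W^{-1400}\|b\|_q.\tag{2.4}$$
The same holds for $Z_0b-K_q^{-1}b$. If $(q,b)$ is a warm start and (2.4) holds, then $x=\mathcal Zb$ satisfies $0<\mathcal E(x)\le4^{1201}\lambda\operatorname{Var}(x)$.

*Proof.* We have $\|Nx\|_q\le\|x\|_{K_q}$. By induction, the root mean square error after $t+1$ solves is at most $2(t+1)\delta\|b\|_q$. Markov's inequality gives (2.4).

Let $x^*=K_q^{-1}T_q^tb$ and $m_i=\langle b,T_q^ib\rangle_q$. The moments $m_i$ are log-convex, so
$$\frac{\|x^*\|_N^2}{\|x^*\|_{K_q}^2}=\frac{m_{2t+1}}{m_{2t}}\ge\Big(\frac{m_{2t}}{m_0}\Big)^{1/(2t)}\ge W^{-1200/t}=4^{-1200}.$$
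By (2.4), $\|x-x^*\|_{K_q}\le W^{-200}\|x^*\|_{K_q}$, which changes this quotient by less than a factor of four. Finally, $\mathcal E(x)\le\|x\|_{K_q}^2$ and $\|x\|_N^2=\lambda\operatorname{Var}(x)$. ∎

## 3. Convergence Analysis of the Coarse Solver

We now show how to find a warm start when $\lambda\ge\lambda_2$, so that $f(0)\ge1/2$. We omit the subscript $q$ when $q=0$.

### 3.1. Screening

Uniform sampling can miss an eigenvector that is concentrated on a few vertices. We therefore begin by screening all vertices at once. Put
$$\rho(a)=\|T^te_a\|/\|e_a\|,$$
and call the vertex $a$ *active* if $\rho(a)\ge W^{-436}$.

Write $K=E_0^TE_0$, where $E_0$ has one row for each edge and one for each vertex. With independent standard Gaussian vectors $\gamma,\gamma'$ and independent solvers for $K$, compute
$$g=\mathcal Z^TE_0^T\gamma,\qquad g_0=Z_0^TE_0^T\gamma'.$$
This is the only place where we need the solver to be linear. Given the solvers, $g(a)$ and $g_0(a)$ are independent centered Gaussians. By Lemma 2.7, for each $a$, except with probability $2W^{-1000}$, their standard deviations are within $W^{-1400}\|e_a\|$ of $\rho(a)\|e_a\|$ and $\|e_a\|$, respectively. Define the set of *candidates*
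$$\mathcal C=\{a:\ |g(a)|\ge W^{-86}|g_0(a)|\}.$$

Next, draw $W^{351}$ uniform vertices from each $D_j$, and call them all $a_1,a_2,\dots$. With independent $\zeta_i$ uniform on $[-1,1]$, put
$$b_*=\sum_i\zeta_i\,e_{a_i}/|g_0(a_i)|.$$
Finally, let $j_0$ be the least $j$ with $|D_j|\le W^{350}$. It exists because $|D_J|\le P$.

**Lemma 3.1.** If at least a fraction $W^{-350}$ of some $D_j$ is active, then $(0,b_*)$ is a warm start with probability $1-O(1/W)$. Otherwise the following hold.

1. Each $a$ with $\rho(a)\ge W^{-85}$ lies in $\mathcal C$ with probability $1-O(1/W)$.
2. $\mathbb E|\mathcal C\cap D_j|=O(W^{-350}|D_j|)$ for every $j$.
3. $f(q)\ge1/3$ for every $q$ supported on $D_{j_0}$.

*Proof.* In the first case, some sampled vertex $a$ is active with probability at least $1-e^{-W}$. There are at most $W^{352}$ samples. With probability $1-O(1/W)$, we have $|g_0(a_i)|\ge W^{-353}\|e_{a_i}\|$ for all $i$, and $|g_0(a)|\le W\|e_a\|$. Then $\|b_*\|\le W^{705}$.

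The component of $T^tb_*$ along $T^te_a$ is an affine function of the corresponding $\zeta_i$, with slope at least $W^{-437}$. Its modulus is therefore at least $W^{-438}$ with probability at least $1-1/W$. Hence $(0,b_*)$ is a warm start.

In the second case, note that $g(a)/g_0(a)$ is a standard Cauchy variable times the ratio of the two standard deviations. This gives (1). It also shows that an inactive vertex is a candidate with probability $O(W^{-350})$, which gives (2).

For (3), observe that $D_{j_0}$ has no active vertex. Let $N\varphi=f(0)K\varphi$ with $\|\varphi\|_K=1$. Since $\varphi^TT^te_a=f(0)^t\varphi(a)$, we have
$$|\varphi(a)|\le2^t\rho(a)\|e_a\|\le W^{-435}\|e_a\|\qquad(a\in D_{j_0}).$$
Define
$$z=\sum_{a\in D_{j_0}}\frac{|\varphi(a)|}{\|e_a\|^2}K^{-1}e_a,\qquad\varphi'=\operatorname{sign}(\varphi)\,(|\varphi|-z)_+.$$
Then $z\ge0$, $\|z\|_K\le W^{-85}$, and $\varphi'$ vanishes on $D_{j_0}$. Entrywise, $|\varphi'|\le|\varphi|$ and $|\varphi-\varphi'|\le z$. On every edge,
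$$|\varphi'_u-\varphi'_v|\le|\varphi_u-\varphi_v|+|z_u-z_v|.$$
It follows that $\|\varphi'\|_{K_q}\le1+W^{-85}$ and $\|\varphi'\|_N\ge2^{-1/2}-W^{-85}$. This proves (3). ∎

Until Theorem 3.6, we assume that the second case holds.

### 3.2. Choice of Level

We now pass from coarse to fine levels, gradually forcing the vector to vanish on more vertices. Let $s_{\min}=n^{-O(1)}$ be a power of two with $s_{\min}\|K^{-1}\|_2<1/W$.

A *stage* is a pair $(j,s)$, where $0\le j<j_0$ and $s$ is a power of two with $s_{\min}\le s<s_{\max}$. For a given stage, put
$$F=D_j\setminus D_{j+1},\qquad q=s_{\max}\mathbf 1_{D_{j+1}}+s\mathbf 1_F,\qquad R=K_q^{-1},$$
and define the *coarse matrix*
$$B=s\,\big[(RN)^{2t}R\big]_{FF}.$$
There are $O(\log^2n)$ stages.

Since $sR_{FF}\preceq I$, we have $0\preceq B\preceq I$. For $y$ supported on $F$, we also have $s\|T_q^ty\|_q^2=y^TBy$ and $s\|y\|_q^2\le\|y\|_2^2$. Consequently,
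$$y\neq0,\quad y^TBy\ge W^{-87}\|y\|_2^2\quad\Longrightarrow\quad(q,y)\text{ is a warm start.}\tag{3.1}$$

**Lemma 3.2.** At some stage, $\|B\|_2\ge W^{-3}$.

*Proof.* Start from $q=s_{\max}\mathbf 1_{D_{j_0}}$. For $j=j_0-1,\dots,0$, raise $q$ on $F$ from $0$ to $s_{\min}$, and then double it until it reaches $s_{\max}$. There are at most $W/100$ changes in all.

Initially $f(q)\ge1/3$, by Lemma 3.1(3). At the end $f(q)\le\lambda/s_{\max}<1/4$. So some change starts from $f(q)\ge1/4$ and reduces $f$ by a factor of at least $1+1/W$.

Suppose that this change adds $s$ on $F$. Let $x$ attain $f(q)$ just before it, with $\|x\|_{K_q}=1$. Testing the new quotient with $x$ shows that $s\|x_F\|_2^2\ge1/W$. By the choice of $s_{\min}$, the change is a doubling, so it starts at a stage. Expanding in generalized eigenvectors gives
$$(RN)^{2t}R\succeq f(q)^{2t}xx^T\succeq W^{-2}xx^T.$$
Hence $\|B\|_2\ge W^{-2}s\|x_F\|_2^2\ge W^{-3}$. ∎

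The matrix $B$ is never formed. We sample it by a *signed walk*, which starts at $a\in F$ with sign $+1$ and has killing rates $\lambda\mu+q$. A death at $v$ is an *absorption* with probability $q_v/(\lambda\mu_v+q_v)$, and a *ring* otherwise. After a ring we toss a fair coin. The walk either resumes from $v$, or changes sign and jumps to a vertex drawn from $\mu$.

If the walk is absorbed at $b\in F$ after exactly $2t$ rings, it outputs $b$ and its sign. Otherwise it outputs nothing. By Lemma 2.5, a signed walk takes time $O(2^jW^2)$.

One ring and coin toss have signed kernel $\frac12RN$ and unsigned kernel $\frac12R\lambda(M+\mu\mu^T)$. Therefore
$$B(a,b)=W\,\mathbb E_a\big[\text{sign}\cdot\mathbf 1\{\text{output }b\}\big].$$
The probability $p(a,b)$ of output $b$ is symmetric in $a$ and $b$, and has row sums at most one.

A *plain walk* is one that always resumes from the place of the ring. Let $\pi(b)$ be the probability that a plain walk started from $\mu$ is absorbed at $b$ after fewer than $2t$ rings. Then $\sum_b\pi(b)\le1$. Let $B^0=s[(R\lambda M)^{2t}R]_{FF}$.

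Signed walks with no jump contribute $B^0(a,b)/W$ to $p(a,b)$. By conditioning on the last jump, the others contribute at most $\pi(b)$. Using symmetry, we obtain
$$|B(a,b)-B^0(a,b)|\le W\pi(b),\qquad p(a,b)\le|B(a,b)|+2\pi(a).\tag{3.2}$$

### 3.3. Two Tests

Put $\alpha=W^{-84}$. The first test handles large diagonal entries of $B$.

**Return test.** Run $W^{171}$ plain walks from $\mu$, each for at most $2t$ rings, and collect the vertices of $F$ where they are absorbed. For each of these vertices, and each vertex of $\mathcal C\cap F$, estimate $B(a,a)$ using $W^{171}$ signed walks. Accept $e_a$ if the estimate is at least $\alpha/2$.

**Lemma 3.3.** With high probability, any vector accepted by the return test gives a warm start. If $B(a,a)\ge\alpha$ for some $a\in F$, the test accepts a vector with probability $1-O(1/W)$.

*Proof.* By Hoeffding's inequality, all estimates have error at most $\alpha/4$ with high probability. The first claim then follows from (3.1).

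For the second, fix $a$ with $B(a,a)\ge\alpha$. It suffices to show that $a$ is tested. If $\pi(a)\ge W^{-170}$, the plain walks find it with probability at least $1-e^{-W}$. Suppose that $\pi(a)<W^{-170}$. Then $B^0(a,a)\ge\alpha/2$, by (3.2).

Let $h=\lambda R\mu$, so that $h(u)$ is the probability that the first death of a walk from $u$ is a ring. Since $B^0(a,a)$ is the probability of an event that begins with a ring, $h(a)\ge\alpha/2$.

From $K\mathbf 1=\lambda\mu$ we get $K^{-1}(qh)=\mathbf 1-h$. The entries of $K^{-1}$ are nonnegative, so $s\,h(a)K^{-1}(a,a)\le1$. This gives
$$s\|e_a\|^2\le2/\alpha.$$
A walk from $\mu$ is absorbed at $a$ before its first ring with probability $s\,h(a)/\lambda\le\pi(a)$. Hence $s/\lambda\le2W^{-86}\le\alpha/4$.

Finally, $T^{2t}=(\lambda MK^{-1})^{2t}-\mu\mathbf 1^T$, and $K^{-1}\ge R$ entrywise. Thus
$$s\|T^te_a\|^2\ge B^0(a,a)-s/\lambda\ge\alpha/4.$$
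It follows that $\rho(a)^2\ge\alpha^2/8$, so $\rho(a)\ge W^{-85}$. By Lemma 3.1(1), $a\in\mathcal C$ with probability $1-O(1/W)$. ∎

The second test handles the remaining case. Put $\omega=W^{60}$ and $\eta=W^{-87}$.

**Collision test.** Include each vertex of $F$ in a set $S$ independently with probability $W^{-80}$. Let $X$ consist of the columns of $B$ indexed by $S$. Form two independent unbiased estimates $X_1,X_2$ of $X$, each using $\omega$ signed walks per column.

Give up if some vertex is the output of more than $\Lambda$ of the walks for $X_1$. Otherwise let $A$ be the symmetric part of $X_1^TX_2$. Apply $O(\log n)$ steps of power iteration to $A+\eta I$ from a Gaussian vector, using the sparse factors $X_1$ and $X_2$. Accept the resulting unit vector $y$ if $y^TAy\ge2\eta$.

**Lemma 3.4.** With high probability, either the collision test gives up or $\|A-X^TX\|_2\le\eta$. In particular, with high probability any accepted vector gives a warm start.

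*Proof.* Fix $S$ and put $c_b=\sum_{a\in S}p(a,b)$. If some $c_b$ exceeds $2\Lambda/\omega$, the test gives up with high probability, by Chernoff's inequality. So assume that $c_b\le2\Lambda/\omega$ for all $b$.

Let $Y$ be a fixed matrix of the same shape as $X$, with absolute column sums at most $W$ and absolute row sums at most $2W\Lambda/\omega$. Then $\|Y\|_2^2\le2W^2\Lambda/\omega$.

The matrix $Y^T(X_i-X)$ is a sum over walks of independent centered terms. Before centering, a walk from $a$ with output $b$ contributes $\pm(W/\omega)Y^Te_be_a^T$. Each centered term has norm at most $4W^2\Lambda/\omega^2$. The two matrix variances are at most
$$\frac{W^2}{\omega}\,\max_bc_b\,\|Y\|_2^2\qquad\text{and}\qquad\frac{W^2}{\omega}\,\max_b\|Y^Te_b\|_2^2,$$
and both are at most $4W^4\Lambda^2/\omega^3$.

The matrix Bernstein inequality [19] states that such a sum, with variances at most $v$ and terms bounded by $u$, has norm $O(\sqrt{v\log n}+u\log n)$ with high probability. Hence
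$$\|Y^T(X_i-X)\|_2=O(W^2\Lambda^2\omega^{-3/2})\le\eta/2.$$
This applies to $Y=X$. If the test does not give up, it also applies to $Y=X_1$ with $i=2$, after conditioning on $X_1$. The first claim follows from
$$X_1^TX_2-X^TX=X_1^T(X_2-X)+(X_1-X)^TX.$$
An accepted vector then satisfies $y^TBy\ge y^TB^2y\ge\eta$, and (3.1) applies. ∎

**Lemma 3.5.** If $\|B\|_2\ge W^{-3}$ and all diagonal entries of $B$ are below $\alpha$, the collision test accepts with probability $1-O(1/W)$.

*Proof.* Since $B$ is positive semidefinite, all its entries have modulus at most $\alpha$. By (3.2),
$$c_b\le\sum_{a\in S}\min\big(p(a,b),\alpha\big)+2\sum_{a\in S}\pi(a).$$
The first sum has mean at most $W^{-80}$ and terms at most $W^{-84}$. With high probability, it is at most $2W^{-80}$ for every $b$. The second sum is at most $W^{-79}$ with probability at least $1-1/W$, by Markov's inequality. Thus $\max_bc_b\le1/\omega$, and then with high probability the test does not give up.

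Let $\xi$ be a unit top eigenvector of $B$. From $B\succeq W^{-3}\xi\xi^T$ we get $\xi_a^2\le W^{-81}$ for all $a$. The variable $\|\xi_S\|_2^2$ has mean $W^{-80}$ and variance at most $W^{-161}$. By Chebyshev's inequality, it is at least $W^{-80}/2$ with probability at least $1-4/W$. In that case
$$\|X\|_2^2\ge W^{-6}\|\xi_S\|_2^2\ge W\eta/2.$$
By Lemma 3.4, $A+\eta I$ is positive semidefinite with norm at least $W\eta/2$. With high probability, power iteration attains half of this norm. Hence $y^TAy\ge W\eta/4-\eta\ge2\eta$. ∎

### 3.4. Accuracy and Complexity

We can now state Steps 2 and 3 in full.

**Algorithm 1** (trial value $\lambda$).

1. Compute $\mathcal C$ and $b_*$, and group the vertices of $\mathcal C$ by level.
2. Run both tests at each stage. Stop when a vector $y$ is accepted or when $n$ operations have been used.
3. Smooth $(0,b_*)$ with fresh solvers. If a vector was accepted, smooth its pair $(q,y)$ as well.
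4. Return a smoothed vector $x$ with $0<\mathcal E(x)\le4^{1201}\lambda\operatorname{Var}(x)$, if there is one. Otherwise report failure.

**Theorem 3.6.** There is an absolute constant $C_*$ with the following property. Let $G$ be a connected graph with $m$ edges, whose edge weights and vertex masses lie in $[1,m^c]$ for a fixed $c$. Using the linear solver (S), a $C_*$-approximate Fiedler vector of $G$ can be computed with probability $1-O(1/\log m)$ in expected time
$$O\big(\mathsf S(m)(\log\log m)^3\big)=m(\log\log m)^{O(1)}.$$
One may take $C_*=2^{2406}$.

*Proof.* We claim that Algorithm 1 succeeds with probability $1-O(1/W)$ whenever $\lambda\ge\lambda_2$. In the first case of Lemma 3.1, this follows from Lemma 2.7.

In the second case, Lemma 3.2 provides a stage with $\|B\|_2\ge W^{-3}$. By Lemmas 3.3 and 3.5, one of the two tests accepts there with probability $1-O(1/W)$. By Lemmas 3.3 and 3.4, whichever vector is accepted first gives a warm start with high probability. Lemma 2.7 then applies, provided that the time limit is not reached.

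Consider a stage on level $j$, and recall that $|D_j|>W^{350}$. By Lemma 3.1(2), the expected number of walks at this stage is
$$O\big(W^{342}+W^{-179}|D_j|+W^{-20}|D_j|\big)=O(W^{-8}|D_j|).$$
Each walk takes time $O(2^jW^2)$, and $|D_j|\le Wn/2^j$. The set $S$ can be drawn in time $O(|S|+1)$ by geometric skips. The power iteration costs $O(W)$ per walk.

A stage therefore takes expected time $O(nW^{-5})$, and all stages together take $O(nW^{-4})$. By Markov's inequality, the time limit is reached with probability $O(W^{-4})$. This proves the claim.

For every $\lambda$, Algorithm 1 takes expected time $O(\mathsf S(n)t^2)$. The value $\lambda_2$ lies between $n^{-O(1)}$ and $n^{O(1)}$. We perform a binary search over the powers of two in this range, moving down after a success and up after a failure. There are $O(\log\log n)$ trials, so with probability $1-O(1/\log n)$ no trial with $\lambda\ge\lambda_2$ fails.

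The search then ends with a success at some $\lambda\le2\lambda_2$. We restrict the resulting vector to the original graph and subtract its mean. Passing to $G^+$ lost a factor of two, and reducing the degrees lost a factor of three. The approximation factor is at most $12\cdot4^{1201}<2^{2406}$. ∎

**Corollary 3.7.** Let $G$ be a connected graph with $m$ edges and polynomially bounded weights, and let $\gamma$ be the second eigenvalue of its normalized Laplacian. In expected time $m(\log\log m)^{O(1)}$, with probability $1-O(1/\log m)$, we can approximate $\gamma$ to within a constant factor and find a cut of conductance $O(\sqrt\gamma)$.

*Proof.* Apply Theorem 3.6 with the weighted degrees as masses. The Rayleigh quotient of the resulting vector $x$ gives the estimate of $\gamma$.

Rescale $x$ to have minimum $0$ and maximum $1$. Its energy and variance are then at least $m^{-O(1)}$. Rounding it to $O(\log m)$ bits therefore changes its Rayleigh quotient by at most a factor of two. Radix sort orders the vertices in time $O(m)$, and one sweep evaluates all threshold cuts. By Cheeger's inequality for approximate eigenvectors [14], one of them has conductance at most $2\sqrt{C_*\gamma}$. ∎

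## 4. Conclusion

We have shown that a coarse initial guess reduces the number of fine-level solves for the Fiedler vector from logarithmic to polynomial in $\log\log m$. This holds for constant-factor approximation on every connected graph with polynomially bounded weights, with no assumption on geometry or eigenvalue gaps. The hierarchy of Proposition 2.4 does not depend on the masses, and may be useful for other problems that require samples of long random walks.

The constants in our proof are far too large for computation, and we report no numerical experiments. The method also does not give a factor $1+\varepsilon$. The sampling thresholds are fixed powers of $4^{-t}$, and their exponents enter the approximation factor in Lemma 2.7. It remains open whether a $(1+\varepsilon)$-approximate Fiedler vector of every sparse graph can be found in time $o(m\log m)$.

## References

1. S. T. Barnard and H. D. Simon, Fast multilevel implementation of recursive spectral bisection for partitioning unstructured problems, *Concurrency: Practice and Experience* 6 (1994).
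2. I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, Disorder, entropy and harmonic functions, *Ann. Probab.* 43 (2015).
3. F. A. Bornemann and P. Deuflhard, The cascadic multigrid method for elliptic problems, *Numer. Math.* 75 (1996).
4. P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
5. A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres, Testing graph clusterability: algorithms and lower bounds, *FOCS* 2018.
6. O. Goldreich and D. Ron, On testing expansion in bounded-degree graphs, ECCC TR00-020, 2000.
7. P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, *J. ACM* 53 (2006).
8. A. Jambulapati and A. Sidford, Ultrasparse ultrasparsifiers and faster Laplacian system solvers, *SODA* 2021; arXiv:2011.08806.
9. D. R. Karger, P. N. Klein and R. E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees, *J. ACM* 42 (1995).
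10. G. Karypis and V. Kumar, A fast and high quality multilevel scheme for partitioning irregular graphs, *SIAM J. Sci. Comput.* 20 (1998).
11. J. A. Kelner and A. Mądry, Faster generation of random spanning trees, *FOCS* 2009.
12. I. Koutis, A. Levin and R. Peng, Faster spectral sparsification and numerical algorithms for SDD matrices, arXiv:1209.5821.
13. I. Koutis and G. L. Miller, Graph partitioning into isolated, high conductance clusters: theory, computation and applications to preconditioning, *SPAA* 2008.
14. M. Mihail, Conductance and convergence of Markov chains: a combinatorial treatment of expanders, *FOCS* 1989.
15. G. L. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts, *SPAA* 2013.
16. A. Schild, An almost-linear time algorithm for uniform random spanning tree generation, *STOC* 2018; arXiv:1711.06455.
17. M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* 2018; arXiv:1804.01221.
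18. D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* 35 (2014).
19. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
20. J. C. Urschel, X. Hu, J. Xu and L. T. Zikatanov, A cascadic multigrid algorithm for computing the Fiedler vector of graph Laplacians, *J. Comput. Math.* 33 (2015); arXiv:1412.0565.
21. J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.* 34 (1992).
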